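# Constraint Satisfaction in Linear MPC Can Require Exponentially Wide ReLU Networks at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and You recently bounded the width and depth with which a ReLU neural network (NN) can replace a linear model predictive control (MPC) policy and retain closed-loop guarantees. Their bounds hold on cost sublevel sets in the interior of the feasible set. We study how the required size grows with the prediction horizon $n_p$, with and without this restriction.

We construct one time-invariant plant with four states, two inputs and box constraints on which every ReLU network of width $n_w$ and depth $n_d$ that respects the constraints from all feasible initial states satisfies $(2n_w+1)^{n_d-1}\ge 2^{n_p/2-8}$. The network is not required to stabilize the plant or to resemble the MPC policy. The same bound holds for any network within $1/50$ of that policy on the feasible set. Polynomial width and depth suffice to respect the constraints, so depth gives an exponential saving.

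On interior sublevel sets the growth is polynomial. For a fixed plant with algebraic data, positive definite weights and standard terminal ingredients, constraint satisfaction and exponential convergence to the origin are achieved at fixed depth, with width polynomial in the horizon, the level and the inverse accuracy. A three-state example shows that polynomial growth is necessary there at fixed depth. On this example the earlier bound is exponential.

## I. Introduction

Model predictive control (MPC) enforces state and input constraints by solving an optimization problem at every step. For linear plants with quadratic costs and polytopic constraints, its policy is affine on each of finitely many critical regions (CRs) and can be stored offline [2]. Since there may be too many CRs, ReLU neural networks (NNs) are often used in their place. There are constructions that represent the policy exactly or unroll a solver [3], [4], [5], and methods that certify a trained network [6].

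Li and You [1] gave a priori bounds on the width and depth that suffice for closed-loop guarantees. They combine the approximation theorem of [7] with input tightening and a Lyapunov argument. Their bounds involve the Lipschitz constant of the policy and an admissible error, but contain neither the horizon nor the number of CRs explicitly. The guarantees hold on a sublevel set of the optimal cost, with a level $\gamma<\gamma_{\max}$ that keeps this set in the interior of the feasible set. Under standard terminal ingredients, no stage constraint on the state is active there (Lemma 4 below). Sharper bounds and extensions with state constraints are both listed in [1] as future work.

Existing lower bounds do not say how far these two directions can go. Parametric quadratic programs (QPs) can have exponentially many pieces [8], but this does not exclude a small approximation, still less a different controller that respects the constraints. Hardness results for computing Lipschitz constants [9] and for deciding stability [10] concern the analysis of a policy and not its size. The closest result we know is due to Dong et al. [11], who construct decision processes whose near-optimal policies need exponential width at fixed depth. Their dynamics are nonlinear and vary with the horizon, and their actions are discrete.

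A lower bound for linear MPC faces two obstacles. The plant is linear and the constraints are convex, so oscillating dynamics cannot be written into the model. The data are also fixed, so a counting argument over a large family of problems is unavailable. We overcome both by making the state constraints enforce a tent map on the boundary of the maximal control invariant set. While this map runs, another state variable cannot be corrected. The first input must therefore set that variable for an event that occurs many steps later. The link between the tent map and the parabola is familiar from [12], relaxed folding maps appear in [13], and the final count of oscillations follows Telgarsky [14].

The contributions are as follows.

- **An exponential lower bound for one fixed plant.** For an explicit plant with four states, two inputs and box constraints, constraint satisfaction from all feasible states requires width exponential in the horizon at every fixed depth (Theorem 1). So does approximation of the MPC policy within $1/50$ on those states. No complexity-theoretic hypothesis or restriction on the network weights is used. To our knowledge, this is the first such bound for linear MPC.
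- **A depth separation.** For the same plant, networks of polynomial width and depth respect the constraints from all feasible states (Theorem 2).
- **Polynomial complexity below $\gamma_{\max}$.** For fixed algebraic data, positive definite weights and standard terminal ingredients, fixed depth and polynomial width suffice on the sets considered in [1] (Theorem 3). On a three-state plant, polynomial growth is also necessary at fixed depth (Theorem 4), whereas the size prescribed in [1] is exponential.

Section II states the two problems. Sections III and IV treat the whole feasible set and the interior sublevel sets, respectively. Section V evaluates the construction numerically, and Section VI concludes.

**Notation.** The $i$th component of $x$ is $x^{(i)}$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_Q^2=x^\top Qx$. The closed ball of radius $\rho$ about the origin is $\mathcal B(\rho)$. A C-set is a compact convex neighborhood of the origin. The constants $c,C>0$, and those implicit in $O$, $\Omega$ and $\Theta$, may depend on data that are declared fixed, but never on the horizon, the level or the accuracy.

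## II. Problem Formulation

### A. MPC for constrained linear systems

Consider the plant

$$x_{t+1}=Ax_t+Bu_t,\qquad t\in\mathbb N. \tag{1}$$

An infinite trajectory is *admissible* if $x_t\in\mathcal X\subset\mathbb R^{n_x}$ and $u_t\in\mathcal U\subset\mathbb R^{n_u}$ for all $t$. At the state $x$, MPC solves

$$
\begin{aligned}
\min_{\mathbf u}\quad &J(x,\mathbf u):=\|x_{n_p}\|_P^2+\sum_{k=0}^{n_p-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)\\
\text{s.t.}\quad &x_0=x,\quad x_{k+1}=Ax_k+Bu_k,\quad x_{n_p}\in\mathcal X_f,\\
&x_k\in\mathcal X,\quad u_k\in\mathcal U,\quad k=0,\dots,n_p-1 .
\end{aligned}\tag{2}
$$

The following standard design conditions [15] are in force throughout.

**Assumption 1.** The sets $\mathcal X,\mathcal U,\mathcal X_f$ are polytopic C-sets, and $P,Q,R$ are positive definite. For some gain $K_f$, with $A_f=A+BK_f$,

$$\mathcal X_f\subseteq\mathcal X,\quad K_f\mathcal X_f\subseteq\mathcal U,\quad A_f\mathcal X_f\subseteq\mathcal X_f,\quad A_f^\top PA_f+Q+K_f^\top RK_f\preceq P .$$

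Let $\mathcal F$ be the polytope of states for which (2) is feasible. On $\mathcal F$, the optimizer is unique, continuous and piecewise affine, and the optimal cost $v_{\rm mpc}$ is convex and continuous [2]. The first optimal input is $u_{\rm mpc}(x)$. As in [1], put

$$\mathcal V(\gamma)=\{x\in\mathcal F:v_{\rm mpc}(x)\le\gamma\},\qquad \gamma_{\max}=\sup\{\gamma:\mathcal V(\gamma)\subseteq\operatorname{int}\mathcal F\}. \tag{3}$$

### B. ReLU policies and constraint satisfaction

A ReLU network of depth $n_d$ is a map

$$u_{\rm nn}=l_{n_d}\circ\sigma\circ l_{n_d-1}\circ\cdots\circ\sigma\circ l_1, \tag{4}$$

where the $l_i$ are affine maps with arbitrary real coefficients and $\sigma=\max\{0,\cdot\}$ acts componentwise. Its width $n_w$ is the largest size of its $n_d-1$ hidden layers.

A policy is *safe on* a set $\mathcal S$ if all its closed-loop trajectories from $\mathcal S$ are admissible. The MPC policy is safe on $\mathcal F$ by recursive feasibility. Safety is weaker than the guarantees of [1], since it requires no approximation, convergence or invariance of $\mathcal S$. Let $W(\mathcal S,n_d)$ be the least width of a network of depth $n_d$ that is safe on $\mathcal S$.

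### C. Objective

**Problem 1 (Whole feasible set).** For a fixed plant with fixed constraints, how fast can $W(\mathcal F,n_d)$ grow with $n_p$, and does depth change the answer?

**Problem 2 (Interior sublevel sets).** For $\gamma<\gamma_{\max}$, how fast can $W(\mathcal V(\gamma),n_d)$ grow? Can accuracy and stability be obtained with the same type of growth?

## III. Network Complexity on the Whole Feasible Set

We use the plant

$$
A=\begin{bmatrix}2&0&0&0\\-4&4&0&0\\4&0&0&0\\5&0&2&-1\end{bmatrix},\quad
B=\begin{bmatrix}1&1\\-2&-2\\1&0\\1&1\end{bmatrix},\quad
\begin{aligned}\mathcal X&=[-16,16]^2\times[-\tfrac12,16]\times[-2,16],\\ \mathcal U&=[-\tfrac12,4]^2 .\end{aligned}\tag{5}
$$

The rows $(1,0,0,0)$, $(-2,1,0,0)$, $(-2,0,1,0)$ and $(1,0,-2,1)$ are left eigenvectors of $A$ for the eigenvalues $2,4,0,-1$. None annihilates $B$, so the plant is controllable. Assumption 1 is therefore met, for example, by the LQR gain, its cost matrix and its maximal admissible invariant set.

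The argument has three steps.

- **Folding by linear constraints.** Section III-A rewrites the constraints in terms of a tent map.
- **Forcing the first input.** Section III-B finds exponentially many feasible states on a parabola at which the first input is forced above or below a threshold.
- **Counting oscillations.** Section III-C converts this into a bound on width and depth.

### A. A tent map enforced by the constraints

Introduce the variables

$$s=x^{(1)},\qquad y=x^{(2)}+\tfrac13,\qquad r=\tfrac12\big(x^{(1)}-2x^{(3)}+x^{(4)}\big)+\tfrac14,\qquad w=u^{(2)}+\tfrac12 .$$

Substitution in (5) gives

$$s_{t+1}=2s_t+u_t^{(1)}+u_t^{(2)},\qquad y_{t+1}=4y_t-2s_{t+1}-1,\qquad r_{t+1}=w_t-r_t. \tag{6}$$

Thus choosing $u_t$ is equivalent to choosing $(s_{t+1},r_{t+1})$. The slack in the lower bound on $u_t^{(2)}$ is $w_t$, and three further slacks are

$$
\begin{aligned}
u_t^{(1)}+\tfrac12&=s_{t+1}+1-2s_t-w_t,\\
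x_{t+1}^{(3)}+\tfrac12&=s_{t+1}+1+2s_t-w_t,\\
x_{t+1}^{(4)}+2&=s_{t+1}+4s_t-2r_t+\tfrac52 .
\end{aligned}\tag{7}
$$

Let $g_t=y_t-s_t^2$. By (6),

$$g_{t+1}=4y_t-(s_{t+1}+1)^2. \tag{8}$$

**Lemma 1.** A trajectory of (5) with $x_0\in\mathcal X$ is admissible if and only if $(s_t)$ and $(y_t)$ are bounded and, for all $t$,

$$0\le w_t\le s_{t+1}+1-2|s_t|, \tag{9a}$$

$$2r_t\le s_{t+1}+4s_t+\tfrac52 . \tag{9b}$$

In that case, $\|u_t\|_\infty\le 7/2$, $\|x_{t+1}\|_\infty\le13$ and $w_t^2\le4g_t$ for all $t$.

*Proof.* Conditions (9) say that $w_t$ and the three slacks in (7) are nonnegative. This proves necessity.

Conversely, (9a) gives $s_{t+1}-1\ge2(|s_t|-1)$, so boundedness forces $|s_t|\le1$. Solving (6) backwards gives $y_t-\frac13=2\sum_{j\ge1}4^{-j}s_{t+j}\in[-\frac23,\frac23]$. Moreover, $w_t\le2$, and the first two slacks in (7) are at most $4$. Since $w_t\ge0$, condition (9b) at time $t+1$ gives $-2r_t\le2r_{t+1}\le15/2$. The third slack is therefore at most $15$. This proves the norm bounds and admissibility.

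Finally, (8) and (9a) give

$$g_{t+1}\le4y_t-(2|s_t|+w_t)^2\le4g_t-w_t^2 .$$

A negative $g_t$ would make the sequence unbounded. Hence $g_{t+1}\ge0$ and $w_t^2\le4g_t$. ∎

When $g_t=0$, the last display forces $w_t=0$, $g_{t+1}=0$ and $s_{t+1}=\tau(s_t)$, where

$$\tau(s)=2|s|-1$$

is the tent map. From then on, $r_t$ only changes sign, and (9b) compares it with the orbit of $\tau$. We next choose initial states that leave one opportunity to set $r$ before this happens.

### B. Feasible states at which the first input is forced

Let $I=[-\frac23,\frac56]$ and $\phi_\pm(z)=\pm(1-z)/4$. The images $\phi_\pm(I)=\pm[\frac1{24},\frac5{12}]$ are disjoint subsets of $I$. For $z\in I$,

$$\tau(\phi_\pm(z))=-\tfrac12(1+z),\qquad \tau(\tau(\phi_\pm(z)))=z. \tag{10}$$

Fix an integer $k\ge0$, and put $T=2k+4$, $K=T+7$ and $g^*=\frac29\,4^{1-K}$. For each word $\omega\in\{+,-\}^k$, define

$$p_\omega(z)=\tfrac12\big(1+\phi_+\circ\phi_{\omega_1}\circ\cdots\circ\phi_{\omega_k}(z)\big).$$

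The $2^k$ intervals $p_\omega(I)\subset[\frac12,\frac34]$ are pairwise disjoint and have length $\frac3{16}4^{-k}$. Consider the parabolic arc

$$\xi(p)=\Big(-\frac{p+2}4,\ \ \frac{(p+1)^2+g^*}4-\frac13,\ \ 0,\ \ \frac{p+2}4\Big)\in\mathcal X,\qquad p\in[\tfrac12,\tfrac34], \tag{11}$$

on which $r=\frac14$. The *test states* are the points $\xi(p_\omega(z))$ with $z\in\{-\frac23,\frac56\}$.

For a test state, let $\bar s_1=p_\omega(z)$ and $\bar s_{t+1}=\tau(\bar s_t)$ for $1\le t<K$. By (10), $\bar s_T=z$. For $1\le t\le T-2$, we have $\bar s_t\ge-\frac5{12}$ if $t$ is even and $\bar s_t\ge-\frac{17}{24}$ if $t$ is odd. The remaining values are in Table I.

**Table I.** The end of the orbit $\bar s_t$.

| $t$ | $T-1$ | $T$ | $T+1$ | $T+2$ | $T+3,\dots,K$ |
|---|---|---|---|---|---|
| $z=5/6$ | $-11/12$ | $5/6$ | $2/3$ | $1/3$ | $-1/3$ |
| $z=-2/3$ | $-1/6$ | $-2/3$ | $1/3$ | $-1/3$ | $-1/3$ |

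**Lemma 2 (Feasibility).** From each test state, some admissible trajectory is at the origin from time $2k+13$ on. In particular, all test states belong to $\mathcal F$ if $n_p\ge2k+13$.

*Proof.* Write $p=p_\omega(z)$. Let $\kappa=\frac14$ if $z=\frac56$, and $\kappa=0$ otherwise. Choose the inputs so that

$$(s_t,r_t)=(\bar s_t,(-1)^t\kappa)\quad(1\le t\le K),\qquad (s_t,r_t)=(0,\tfrac14)\quad(t>K).$$

Recall that $w_t=r_t+r_{t+1}$ and that $K$ is odd. For $t=0$, $1\le t<K$, $t=K$ and $t>K$, the values of $w_t$ are $\frac14-\kappa$, $0$, $\frac14-\kappa$ and $\frac12$. The corresponding upper bounds in (9a) are $p/2\ge\frac14$, $0$, $\frac13$ and $1$. Thus (9a) holds.

Condition (9b) holds with equality at $t=0$. For $t\ge1$, we have $s_{t+1}\ge-2s_t-1$, so it suffices to check $r_t\le s_t+\frac34$. This is clear for $t>K$. If $\kappa=0$, it holds because all $\bar s_t\ge-\frac34$. If $\kappa=\frac14$, it holds because $\bar s_t\ge-\frac12$ at even times and $\bar s_t\ge-1$ at odd times.

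By (8), $g_1=g^*$ and $g_{t+1}=4g_t$ for $1\le t<K$. Hence $y_K=\frac29+\frac19=\frac13$, and (6) gives $y_t=\frac13$ for all $t\ge K$. By (7), $x_t=0$ for $t\ge K+2=2k+13$. Lemma 1 shows that the trajectory is admissible. ∎

The next lemma concerns all admissible trajectories, however they are generated.

**Lemma 3 (Forced first input).** Every admissible trajectory from the test state $\xi(p_\omega(z))$ satisfies

$$u_0^{(2)}\le-\tfrac38-\tfrac1{48}\quad\text{if }z=\tfrac56,\qquad u_0^{(2)}\ge-\tfrac38+\tfrac1{48}\quad\text{if }z=-\tfrac23 .$$

*Proof.* For $1\le t\le K$, let

$$\psi_t=g_t+(s_t-\bar s_t)^2=y_t-2s_t\bar s_t+\bar s_t^2 .$$

By (8), for $0\le t<K$,

$$\psi_{t+1}=4y_t-2(s_{t+1}+1)(\bar s_{t+1}+1)+(\bar s_{t+1}+1)^2. \tag{12}$$

At $t=0$, condition (9b) reads $s_1\ge\bar s_1$. Hence $\psi_1\le4y_0-(\bar s_1+1)^2=g^*$. For $1\le t<K$, insert $\bar s_{t+1}+1=2|\bar s_t|$ and $s_{t+1}+1\ge2|s_t|$ into (12). This gives

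$$\psi_{t+1}\le4y_t-8|s_t||\bar s_t|+4\bar s_t^2\le4\psi_t .$$

Therefore $\psi_t\le4^{t-1}g^*\le4^{t-K-1}$. Since $0\le w_t^2\le4g_t$ by Lemma 1,

$$|s_t-\bar s_t|\le2^{t-K-1},\qquad 0\le w_t\le2^{t-K}\qquad(1\le t\le K). \tag{13}$$

By (6), it follows that $|r_t-(-1)^{t-1}r_1|\le\sum_{j=1}^{t-1}w_j\le2^{t-K}$.

Now take $1\le t\le T$ with $\bar s_t\le0$, so that $\bar s_{t+1}=-2\bar s_t-1$. Then (9b) and (13) give $r_t\le\bar s_t+\frac34+\frac32\,2^{t-K}$. As $K=T+7$,

$$(-1)^{t-1}r_1\le\bar s_t+\tfrac34+\tfrac5{256}.$$

Also $r_1=w_0-\frac14=u_0^{(2)}+\frac14$. If $z=\frac56$, the odd time $t=T-1$ yields $u_0^{(2)}\le-\frac5{12}+\frac5{256}$. If $z=-\frac23$, the even time $t=T$ yields $u_0^{(2)}\ge-\frac13-\frac5{256}$. Both claims follow from $\frac5{256}<\frac1{48}$. ∎

### C. Bounds on width and depth

**Theorem 1 (Lower bound for Problem 1).** Consider the plant (5) with any horizon, and any weights and terminal set satisfying Assumption 1. Suppose that a ReLU network (4) has at least one of the following properties:

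1. it is safe on $\mathcal F$;
2. $\|u_{\rm nn}(x)-u_{\rm mpc}(x)\|\le1/50$ for all $x\in\mathcal F$.

Then

$$(2n_w+1)^{n_d-1}\ \ge\ 2^{\,n_p/2-8}. \tag{14}$$

*Proof.* The bound is trivial for $n_p<13$. Otherwise, take $k=\lfloor(n_p-13)/2\rfloor\ge n_p/2-7$. The test states lie in $\mathcal F$ by Lemma 2.

Put $h(p)=u_{\rm nn}^{(2)}(\xi(p))$. Apply Lemma 3 to the closed loop of the network in case 1, and to that of the MPC policy in case 2. In either case, $h<-\frac38$ at one end of each interval $p_\omega(I)$ and $h>-\frac38$ at the other end. Thus $h$ takes every value sufficiently close to $-\frac38$ at least $2^k$ times.

The components of $\xi$ are polynomials of degree at most two. Suppose that the inputs to a hidden layer are such polynomials on some interval. The argument of each neuron changes sign at most twice there. The interval therefore splits into at most $2n_w+1$ subintervals on which the outputs are again such polynomials.

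Consequently, $h$ has $M\le(2n_w+1)^{n_d-1}$ polynomial pieces of degree at most two. Any value other than those of its constant pieces is taken at most $2M$ times. Hence $2M\ge2^k$, which gives (14). ∎

Polynomial width thus requires depth $\Omega(n_p/\log n_p)$. Lemma 3 also applies to controllers other than networks.

**Corollary 1.** For the plant (5) and $n_p\ge13$:

1. every policy that is safe on $\mathcal F$ has Lipschitz constant at least $2^{n_p-17}$ on $\mathcal F$;
2. if such a policy, continuous or not, is affine on each set of a partition of $\mathcal F$ into $M$ disjoint convex sets, then $M\ge2^{n_p/2-9}$.

Moreover, no continuous policy is safe on the maximal control invariant set of (5).

*Proof.* See Appendix A.1. ∎

The next theorem shows that exponential growth is the correct order at fixed depth, and that depth removes it.

**Theorem 2 (Upper bounds for Problem 1).** Fix the weights and the terminal set for the plant (5).

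1. A network of depth $4$ and width $2^{O(n_p)}$ equals $u_{\rm mpc}$ on $\mathcal F$.
2. Some network whose width and depth are both polynomial in $n_p$ is safe on $\mathcal F$.

*Proof.* See Appendix A.2. ∎

Identity layers can be added by using $a=\sigma(a)-\sigma(-a)$. Theorems 1 and 2 therefore give $W(\mathcal F,n_d)=2^{\Theta(n_p)}$ for every fixed $n_d\ge4$.

**Remark 1.** Clipping the network output to $\mathcal U$ does not avoid (14), because clipping preserves the sign of $u^{(2)}+\frac38$. The bound also holds on large sublevel sets. If $\bar\ell$ is the largest stage cost on $\mathcal X\times\mathcal U$, the test states have cost at most $(2k+13)\bar\ell$. Hence Theorem 1 remains true on $\mathcal V(\gamma)$, with $n_p$ in (14) replaced by $\min\{n_p,\lfloor\gamma/\bar\ell\rfloor\}$.

**Remark 2.** Theorem 1 concerns guarantees for all feasible states. The test states are exponentially close to the boundary of the maximal control invariant set: lowering $x^{(2)}$ by more than $g^*/4$ would force $g_1<0$. The theorem makes no claim about typical states, or about levels only slightly above $\gamma_{\max}$.

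## IV. Network Complexity on Interior Sublevel Sets

We now show that the exponential growth of Section III cannot occur below $\gamma_{\max}$ for a fixed plant with algebraic data. We first remove the state constraints, which leaves a feasible set with polynomially many facets. We then interpolate the optimal input sequences on a mesh adapted to that set.

### A. Removing the state constraints

The *relaxed problem* is (2) without the constraints $x_k\in\mathcal X$. The input and terminal constraints are kept. Denote its feasible set, optimal cost and optimizer by $\mathcal F^\circ$, $v^\circ$ and $\mathbf u^\circ$.

**Lemma 4.** If $0<\gamma<\gamma_{\max}$, then $\{x\in\mathcal F^\circ:v^\circ(x)\le\gamma\}=\mathcal V(\gamma)$. On this set, the two problems have the same optimizer.

*Proof.* Choose $\gamma'\in(\gamma,\gamma_{\max})$, and let $x\in\mathcal V(\gamma')$. Any tail of the optimal trajectory of (2) can be extended by $K_f$ without increasing its cost. All predicted states therefore lie in $\mathcal V(\gamma')\subseteq\operatorname{int}\mathcal X$. The state constraints are inactive, so by convexity the optimizer also solves the relaxed problem.

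Conversely, let $v^\circ(x)\le\gamma$. Let $\theta$ be the largest number in $[0,1]$ with $\theta x\in\mathcal V(\gamma')$. Then

$$v_{\rm mpc}(\theta x)=v^\circ(\theta x)\le\theta v^\circ(x)<\gamma' .$$

Since $\theta x\in\operatorname{int}\mathcal F$ and $v_{\rm mpc}$ is continuous, a neighborhood of $\theta x$ lies in $\mathcal V(\gamma')$. Hence $\theta=1$ and $x\in\mathcal V(\gamma)$. ∎

### B. Interpolation with logarithmic dependence on the Lipschitz constant

Interpolation of optimal input sequences is an established way to preserve feasibility [16], [17]. The difficulty here is the size of the mesh, because the cost can be exponentially steep. We space barycentric coordinates geometrically. This resembles the logarithmic scaling of [1], but it refines the mesh near the faces of a polytope instead of near the origin.

**Lemma 5.** Let $\mathcal G\subset\mathbb R^n$ be a full-dimensional polytope with $m$ vertices and diameter $\Delta$. Let $f:\mathcal G\to[0,\Gamma]$ be convex and $L$-Lipschitz, and let $0<\epsilon\le\Gamma$. Put

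$$H=\Big\lceil\frac{4\Gamma}{\epsilon}\ln\Big(2+\frac{2nL\Delta}{\epsilon}\Big)\Big\rceil .$$

Then $\mathcal G$ has a triangulation with at most $(m(H+2))^{(n+1)^2}$ full-dimensional simplices on which the piecewise affine interpolant $\hat f$ satisfies $f\le\hat f\le f+\epsilon$.

*Proof.* See Appendix B.1. ∎

### C. Polynomial width is sufficient and can be necessary

**Theorem 3 (Upper bound for Problem 2).** Fix $A,B,P,Q,R,\mathcal U$ and $\mathcal X_f$. Suppose that the matrices and the facet normals of the two sets have algebraic entries. There are a constant $C$ and an exponent $\nu$, the latter depending only on $n_x$, with the following property.

For every $\mathcal X$ satisfying Assumption 1, every $n_p$, every $\gamma\in(0,\gamma_{\max})$ and every $\delta\in(0,1]$, some ReLU network with

$$n_d=\lceil\log_2(n_x+1)\rceil+1,\qquad n_w\le C\Big(\frac{n_p(1+\gamma)}{\delta}\Big)^{\nu} \tag{15}$$

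satisfies, for all $x\in\mathcal V(\gamma)$ and with $x^+=Ax+Bu_{\rm nn}(x)$,

$$
\begin{gathered}
u_{\rm nn}(x)\in\mathcal U,\qquad \|u_{\rm nn}(x)-u_{\rm mpc}(x)\|\le\delta\min\{1,\|x\|\},\\
x^+\in\mathcal V(\gamma),\qquad v_{\rm mpc}(x^+)\le v_{\rm mpc}(x)-\tfrac34\|x\|_Q^2 .
\end{gathered}\tag{16}
$$

In particular, the network is safe on $\mathcal V(\gamma)$, and its trajectories from this set converge exponentially to the origin.

*Proof.* See Appendix B.2. ∎

The algebraic hypothesis covers rational data with LQR terminal ingredients. No scaling functions outside the network are needed, and (15) does not depend on a target set. The exponent $\nu$ is not optimized. For one fixed MPC problem, the dependence on $\delta$ in [1] is better. The improvement here is in the horizon and the level.

Some growth is unavoidable. Consider

$$A=\operatorname{diag}(2,4,8),\qquad B=-(2,4,8)^\top,\qquad \mathcal U=[-1,1],\qquad \mathcal X=[-3,3]^3. \tag{17}$$

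**Theorem 4 (Lower bound for Problem 2).** Fix the weights and the terminal set for the plant (17). There is $c>0$ such that $\gamma=cn_p$ is below $\gamma_{\max}$ for every $n_p$, and every ReLU network that is safe on $\mathcal V(\gamma)$ satisfies

$$(n_w+1)^{3(n_d-1)}=\Omega(n_p).$$

*Proof.* See Appendix B.3. ∎

For this plant with algebraic design data, $W(\mathcal V(cn_p),n_d)=n_p^{\Theta(1)}$ at every fixed depth $n_d\ge3$.

**Remark 3 (Comparison with [1]).** On the same sets, [1, Thm. 1] prescribes exponential size. That theorem requires an error of at most $\bar\delta$, where $\bar\delta\le1$ here. Its proof shows that every input in $\mathcal U$ within $\bar\delta$ of $u_{\rm mpc}(x)$ keeps the state in $\mathcal V(\gamma)$.

Let $x$ maximize $x^{(1)}$ on $\mathcal V(\gamma)$. By Step 1 of Appendix B.3, $x^{(1)}\ge2-2^{1-N}$ for some $N=\Omega(n_p)$. The next value of this component is $2(x^{(1)}-u)$, so invariance requires $u\ge1-2^{-N}$. Taking $u=u_{\rm mpc}(x)-\bar\delta$ shows that $\bar\delta\le2^{-N}$.

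Also, the product of the Lipschitz constant of $u_{\rm mpc}$ and the radius of $\mathcal V(\gamma)$ is at least $u_{\rm mpc}(x)\ge\frac12$ once $N\ge1$. The right-hand side of the size condition [1, (19)] is therefore at least $2^{3N}$.

**Remark 4 (Two states).** If $n_x\le2$ and $\mathcal X$ is also fixed with algebraic facet normals, Theorem 3 holds on all of $\mathcal F$. Indeed, the feasible sets obey

$$\mathcal F_0=\mathcal X_f,\qquad \mathcal F_{k+1}=\mathcal X\cap\{x:Ax\in\mathcal F_k+(-B\mathcal U)\}.$$

In the plane, each step adds a bounded number of edges. Thus $\mathcal F$ has $O(n_p)$ vertices, and $v_{\rm mpc}=O(n_p)$ on it. Steps 2 and 3 of Appendix B.2 then apply to (2) itself with $\mathcal G=\mathcal F$. For such data, an example like (5) needs at least three states.

## V. Numerical Illustration

For $k=0$, there are two test states, and both are feasible at horizon $13$. Table II gives their orbits and the bounds from the proof of Lemma 3, rounded conservatively. For general $k$, the decisive entries $-11/12$ and $-2/3$ occur $2k$ steps later. The two states of a pair are then at distance at most $\frac3{16}4^{-k}$, while the bounds on the input are unchanged.

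**Table II.** The two test states for $k=0$.

| $z$ | $\bar s_1$ | $\bar s_2$ | $\bar s_3$ | $\bar s_4$ | $u_0^{(2)}$ in Lemma 2 | Necessary condition |
|---|---|---|---|---|---|---|
| $5/6$ | $25/48$ | $1/24$ | $-11/12$ | $5/6$ | $-1/2$ | $u_0^{(2)}\le-0.397$ |
| $-2/3$ | $17/24$ | $5/12$ | $-1/6$ | $-2/3$ | $-1/4$ | $u_0^{(2)}\ge-0.353$ |

The larger experiment in [1] uses three hidden layers of width $192$. Since $385^3<2^{26}$, no network of that shape is safe on the feasible set of (5) once $n_p\ge68$. With three hidden layers, (14) requires width at least $8192$ at $n_p=100$, and more than eight million at $n_p=160$.

## VI. Conclusion and Future Work

The restriction $\gamma<\gamma_{\max}$ in [1] changes the order of the network complexity. Under this restriction, and for fixed algebraic data satisfying Assumption 1, polynomial width suffices at fixed depth and is sometimes necessary. On the whole feasible set, a fixed plant with four states requires exponential width at every fixed depth, even for constraint satisfaction alone. For that plant, polynomial depth restores polynomial size.

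We have not settled whether three states suffice for exponential growth. We also have not determined the least depth at which (5) admits a safe network of polynomial width. It is at least of order $n_p/\log n_p$ and at most polynomial in $n_p$.

## Appendix

Appendices A and B contain the remaining proofs for Sections III and IV. Both use Lemmas 6 and 7 of Appendix C.

### A. Proofs for Section III

#### 1) Proof of Corollary 1

Choose $k$ as in Theorem 1. On $[\frac12,\frac34]$, we have $\|\xi'(p)\|^2=\frac18+\frac14(p+1)^2<1$. The two test states of a word $\omega$ are therefore at distance at most $\frac3{16}4^{-k}$. By Lemma 3, a safe policy differs between them by at least $\frac1{24}$. Its Lipschitz constant is at least $\frac29\,4^k\ge2^{n_p-17}$.

The maximal control invariant set is compact and contains these pairs for every $k$. A continuous policy on it would be uniformly continuous, which contradicts the same estimate. This proves the last assertion.

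For part 2, split each set of the partition according to whether the second component of the policy exceeds $-\frac38$. This gives at most $2M$ disjoint convex sets. List the test states in order along the arc (11), and label each by the set containing it.

No subsequence of the labels has the form $a,b,a,b$ with $a\ne b$, because chords of a parabola with interlacing endpoints intersect. After consecutive equal labels are merged, such a sequence on $2M$ symbols has length at most $4M-1$. This is the Davenport–Schinzel bound of order two [18]. The label changes within each of the $2^k$ pairs, so $M\ge2^{k-2}\ge2^{n_p/2-9}$. ∎

#### 2) Proof of Theorem 2

Problem (2) has $O(n_p)$ inequality constraints, so its optimizer has $2^{O(n_p)}$ affine pieces. Lemma 6 gives part 1.

For part 2, we construct a safe policy that tolerates an exponentially small error, and then compute it to that accuracy. By controllability, there is $c>0$ such that, for every $\epsilon>0$, each state in $\mathcal B(c\epsilon)$ can be steered to the origin in four steps with states in $\epsilon\mathcal X$ and inputs in $\epsilon\mathcal U$.

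*Step 1: A policy that tolerates errors.* For $N\ge5$ and $0<\epsilon<1/N$, minimize $\sum_{k<N}\|u_k\|^2$ subject to (1), $x_0=x$, $x_N=0$ and

$$x_k\in(1-k\epsilon)\mathcal X,\qquad u_k\in(1-(k+1)\epsilon)\mathcal U,\qquad 0\le k<N .$$

Let $\mathcal F_\epsilon\subseteq\mathcal X$ be the feasible set, and let $\pi(x)$ be the first optimal input.

Suppose that $u=\pi(x)+d$ with $\|d\|\le c'\epsilon$, where $c'>0$ is a sufficiently small constant. Then $u\in\mathcal U$. Shift the optimal plan by one step, pad it with zero, and add the four-step trajectory from $Bd$. The result is a feasible plan from $Ax+Bu$. Thus every policy within $c'\epsilon$ of $\pi$ on $\mathcal F_\epsilon$ is safe on $\mathcal F_\epsilon$.

*Step 2: The inclusion $\mathcal F\subseteq\mathcal F_\epsilon$.* Every $x\in\mathcal F$ has an admissible trajectory that reaches the origin at time $N_1=n_p+O(1)$. To obtain one, follow a feasible plan into $\mathcal X_f$, apply the stabilizing gain $K_f$ until the state is in $\mathcal B(c)$, and finish in four steps.

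Add $\eta(1,1)^\top$, with $\eta>0$, to each of the first $N_1$ inputs. By (6), $s_t$ increases by $2\eta(2^t-1)$. The variable $r_t$ increases by $\eta$ at odd times and is unchanged at even times. Hence $w_t$ and the three slacks in (7) each increase by at least $\eta$ for $t<N_1$.

The states up to time $N_1$ change by at most $\eta\,2^{O(N_1)}$. Take $\eta=2^{-CN_1}$ with a sufficiently large integer $C$. By the norm bounds of Lemma 1, the other constraints on $u_0,\dots,u_{N_1-1}$ and $x_1,\dots,x_{N_1}$ keep a slack of at least $\frac14$. The perturbed state at time $N_1$ can be steered to the origin in four steps within $\frac12\mathcal X$ and $\frac12\mathcal U$.

All constraints except $x_0\in\mathcal X$ now have slack at least $\eta$. Every bound in (5) has magnitude at most $16$. Therefore $\mathcal F\subseteq\mathcal F_\epsilon$ for $N=N_1+4$ and $\epsilon=\eta/(16N)=2^{-O(N)}$.

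*Step 3: The network.* We use two known devices: simulation of Boolean circuits after digit extraction [19], and a median over shifted grids [20].

Let $f$ be the Euclidean projection onto $\mathcal F_\epsilon$ followed by $\pi$. By Lemma 7, $f$ is $2^{O(N^2)}$-Lipschitz. At a rational point, its value is obtained from two convex QPs with rational data, and hence in polynomial time [21]. Choose an integer $m=O(N^2)$ so that $f$ changes by at most $c'\epsilon/4$ when each coordinate changes by at most $2^{-m}$.

For $x\in\mathcal X$, $i=1,\dots,4$ and $j=0,\dots,8$, put

$$a_{ij}=2^m(x^{(i)}+16)+j/9\in[0,2^{m+6}).$$

Suppose that $a\in[0,2^{l+1})$, with $l\in\mathbb N$, has fractional part at most $\frac9{10}$. Its binary digit of weight $2^l$ is then exactly

$$10\big(\sigma(a-2^l+\tfrac1{10})-\sigma(a-2^l)\big).$$

Subtracting and repeating gives all digits of $\lfloor a\rfloor$ with $O(l+1)$ neurons. For each $i$, at most one $j$ gives $a_{ij}$ a fractional part above $\frac9{10}$. All four extractions are therefore correct for at least five values of $j$.

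A Boolean circuit of polynomial size maps these digits to the value of $f$ at the grid point $(2^{-m}\lfloor a_{ij}\rfloor-16)_{i=1}^4$, rounded with error at most $c'\epsilon/4$. Its NOT and AND gates are realized by $1-a$ and $\sigma(a+b-1)$.

Run the nine copies in parallel. At least five outputs are within $c'\epsilon/2$ of $f(x)$ in each component. The same holds for their componentwise median, which a ReLU network of constant size computes. The resulting network has polynomial width and depth and is within $c'\epsilon$ of $\pi$ on $\mathcal F_\epsilon$. By Steps 1 and 2, it is safe on $\mathcal F$. ∎

### B. Proofs for Section IV

#### 1) Proof of Lemma 5

Put $\theta=\epsilon/(2\Gamma)$, $q=1-\theta/2$ and $\mu=q^H$. Then $nL\Delta\mu\le\epsilon/2$. Let $\Lambda=\{0,q^H,\dots,q,1\}$. For vertices $p_0,\dots,p_n$ of $\mathcal G$ and nonnegative weights $a\ne0$, write

$$y(a)=\frac{\sum_i a_ip_i}{\sum_i a_i}.$$

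Let $Y$ consist of all these points with $a\in\Lambda^{n+1}\setminus\{0\}$, over all choices of vertices. Then $|Y|\le(m(H+2))^{n+1}$.

By Carathéodory's theorem, each $x\in\mathcal G$ equals $y(\lambda)$ for some vertices and weights with $\max_i\lambda_i=1$. Round each $\lambda_i\notin\Lambda$ up or down to an adjacent element of $\Lambda$. The vector $\lambda$ is a convex combination of its roundings $a$. Hence $x$ is a convex combination of the corresponding points $y(a)\in Y$.

We claim that $f(y(a))\le f(x)+\epsilon$ for every rounding $a$. Set $a_i'=\lambda_i$ if $\lambda_i<\mu$, and $a_i'=a_i$ otherwise. At most $n$ entries change, and $\sum_i a_i\ge1$. Thus

$$\|y(a)-y(a')\|=\frac{\big\|\sum_i(a_i-a_i')(p_i-y(a'))\big\|}{\sum_i a_i}\le n\mu\Delta ,$$

so $f(y(a))\le f(y(a'))+\epsilon/2$.

Moreover, $q\lambda_i\le a_i'\le\lambda_i/q$ for all $i$. Each normalized weight of $a'$ is therefore at least $q^2\ge1-\theta$ times that of $\lambda$. It follows that $y(a')=(1-\theta)x+\theta z$ for some $z\in\mathcal G$. Convexity gives $f(y(a'))\le f(x)+\theta\Gamma=f(x)+\epsilon/2$, which proves the claim.

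The lower convex envelope $\hat f$ of the points $(y,f(y))$, $y\in Y$, thus satisfies $f\le\hat f\le f+\epsilon$. Its affine pieces form a polyhedral subdivision of $\mathcal G$ with vertices in $Y$. Refine this subdivision to a triangulation without adding vertices. It has at most $|Y|^{n+1}$ full-dimensional simplices, and $\hat f$ is the interpolant of $f$ on it. ∎

#### 2) Proof of Theorem 3

Write $n=n_x$ and $\varrho=1+\sqrt{\gamma/\lambda_{\min}(Q)}$. The polytope $\mathcal G=\mathcal F^\circ\cap[-\varrho,\varrho]^n$ contains $\mathcal V(\gamma)$ and a neighborhood of the origin. It does not depend on $\mathcal X$.

*Step 1: Size of $\mathcal G$ and of the cost.* We have $\mathcal F^\circ=\{x:A^{n_p}x\in Z\}$, where $Z$ is the Minkowski sum

$$Z=\mathcal X_f+\sum_{k<n_p}(-A^kB\,\mathcal U).$$

Every edge of $Z$ is parallel to an edge of a summand, so $Z$ has $O(n_p)$ edge directions. Every facet is parallel to the span of $n-1$ of them. Thus $Z$ and $\mathcal G$ have $O(n_p^{n-1})$ facets, and $\mathcal G$ has $O(n_p^{n(n-1)})$ vertices.

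Split $\mathbb R^n$ into the invariant subspaces of $A$ for eigenvalues of modulus at most one and greater than one. On the first, $\|A^k\|\le C(1+k)^{n-1}$. On the second, $\|A^{-k}\|\le C$. For a feasible trajectory of the relaxed problem from $x\in\mathcal G$, propagate the first component forwards from $x$, and the second backwards from $x_{n_p}\in\mathcal X_f$. Since the inputs are bounded, $\|x_k\|\le C\varrho\,n_p^n$. Hence

$$0\le v^\circ\le\Gamma:=C(1+\gamma)n_p^{2n+1}\quad\text{on }\mathcal G .$$

*Step 2: The mesh.* By Assumption 1, the problem with no constraints has optimal cost at most $\|x\|_P^2$. Its optimal inputs and states therefore have norm at most $C\|x\|$. Consequently, there is $\rho\in(0,1]$, independent of $n_p$, such that $\mathbf u^\circ$ equals the linear unconstrained optimizer on $\mathcal B(2\rho)$. Set

$$\epsilon=\rho^2\min\{\lambda_{\min}(Q)/4,\ \delta^2\lambda_{\min}(R)\},$$

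and enlarge the constant in $\Gamma$ so that $\epsilon\le\Gamma$.

The function $\sqrt J$ is a norm on $(x,\mathbf u)$, bounded by $2^{O(n_p)}$ times the Euclidean norm. By Lemma 7, $\sqrt{v^\circ}$ is $2^{O(n_p^2)}$-Lipschitz. Hence $v^\circ$ is $\sqrt\Gamma\,2^{O(n_p^2)}$-Lipschitz on $\mathcal G$.

Apply Lemma 5 to $v^\circ$. The number of simplices is polynomial in $n_p(1+\gamma)/\delta$, with a degree that depends only on $n$. Let $\hat{\mathbf u}$ interpolate $\mathbf u^\circ$ on this triangulation. By Lemma 6, its first input is computed on $\mathcal G$ by a network $u_{\rm nn}$ of size (15).

*Step 3: The guarantees.* By convexity, $\hat{\mathbf u}(x)$ is feasible for the relaxed problem. In particular, $u_{\rm nn}(x)\in\mathcal U$.

Let $x=\sum_i\lambda_iy_i$ be the barycentric representation of $x$ in its simplex. Since $J(x,\mathbf u)-\|x\|_Q^2$ is jointly convex,

$$v^\circ(x)\le J(x,\hat{\mathbf u}(x))\le v^\circ(x)+\epsilon-\sum_i\lambda_i\|y_i-x\|_Q^2. \tag{18}$$

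At the midpoint of an edge, (18) gives $\|y_i-y_j\|_Q^2\le4\epsilon$. Every simplex therefore has diameter at most $\rho$. Interpolation reproduces linear maps, so $\hat{\mathbf u}=\mathbf u^\circ$ on $\mathcal G\cap\mathcal B(\rho)$. Together with (18), this gives

$$E(x):=J(x,\hat{\mathbf u}(x))-v^\circ(x)\le\frac{\epsilon}{\rho^2}\min\{1,\|x\|^2\}.$$

First-order optimality of $\mathbf u^\circ(x)$ and the quadratic form of $J$ imply $\|u_{\rm nn}(x)-u_0^\circ(x)\|_R^2\le E(x)$. By Lemma 4, this is the error bound in (16).

Shifting $\hat{\mathbf u}(x)$ and appending the terminal feedback shows that $x^+\in\mathcal F^\circ$ and

$$v^\circ(x^+)\le v^\circ(x)+E(x)-\|x\|_Q^2\le v^\circ(x)-\tfrac34\|x\|_Q^2 .$$

Lemma 4 turns this into the second line of (16). Finally, $\sqrt{v^\circ}$ is Lipschitz and vanishes at the origin, while $v^\circ(x)\ge\|x\|_Q^2$. The cost thus has quadratic upper and lower bounds, and (16) gives exponential convergence. ∎

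#### 3) Proof of Theorem 4

Put $\lambda_k=2^{-k}$ and $b_k=(\lambda_k,\lambda_k^2,\lambda_k^3)^\top$. The dynamics (17) read $x_t=u_tb_0+A^{-1}x_{t+1}$. A trajectory is therefore admissible if and only if $|u_t|\le1$ for all $t$ and

$$x_0=\sum_{k\ge0}u_kb_k. \tag{19}$$

In that case, $\|x_t\|_\infty\le2$ for all $t$.

*Step 1: The level.* Choose $c>0$ so that $\|x\|_Q^2\le2c$ implies $x\in\operatorname{int}\mathcal X_f$. If $v_{\rm mpc}(x)\le2cn_p$, some predicted state $x_k$ with $k<n_p$ lies in $\operatorname{int}\mathcal X_f$. The prediction extends to an admissible trajectory, so its states lie in $\operatorname{int}\mathcal X$. The same first $k$ inputs, followed by $K_f$, are then feasible for all nearby initial states. Thus $\gamma_{\max}\ge2cn_p$.

Let $\gamma=cn_p$. Any state $\sum_{k<N}u_kb_k$ with $|u_k|\le1$ reaches the origin in $N$ steps at cost $O(N)$. All these states lie in $\mathcal V(\gamma)$ for $N=\lfloor c'n_p\rfloor$ and a sufficiently small constant $c'>0$.

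*Step 2: Forced inputs.* For $1\le j<N$ and $(\alpha,\beta)\in[-1,1]^2$, consider

$$z_j(\alpha,\beta)=\alpha b_0+\sum_{0<k<j}b_k+\beta b_j-\sum_{j<k<N}b_k\ \in\mathcal V(\gamma).$$

Take any admissible trajectory from this state. Let $d_k$ be its $k$th input minus the coefficient of $b_k$ above. Then $d_k\le0$ for $0<k<j$, $d_k\ge0$ for $j<k<N$, and $|d_k|\le1$ for $k\ge N$. By (19),

$$\sum_{k\ge0}d_k\lambda_k\,q(\lambda_k)=0\quad\text{for every polynomial } q \text{ of degree at most two}. \tag{20}$$

Use $q(\lambda)=(1-\lambda)(\lambda-\lambda_j)$. The terms with $k<N$ are nonpositive, and the remaining terms have total absolute value at most $2^{1-N}$. Hence

$$\sum_{k\ge1}|d_k|\lambda_k(1-\lambda_k)|\lambda_k-\lambda_j|\le2^{2-N}.$$

Now use (20) with $q(\lambda)=\lambda-\lambda_j$. Since $1-\lambda_k\ge\frac12$ for $k\ge1$, we obtain $|d_0|\le\epsilon:=2^{4-N}$. A safe network therefore satisfies

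$$|u_{\rm nn}(z_j(\alpha,\beta))-\alpha|\le\epsilon. \tag{21}$$

*Step 3: Counting pieces.* An arrangement of $n_w$ planes divides $\mathbb R^3$ into at most $(n_w+1)^3$ cells. By induction over the layers, $\mathbb R^3$ is covered by $M\le(n_w+1)^{3(n_d-1)}$ convex polyhedra on which the network is affine. We show that $M\ge(N-9)/7$. Put $H=2M+1$. The claim is immediate if $H\ge N$, so assume $H<N$.

For each $j\le H$, some polyhedron contains $z_j(\alpha,\beta)$ for a convex set of parameters of area at least $4/M$. This subset of $[-1,1]^2$ contains a horizontal and a vertical segment, each of length at least $2/M$. By (21), the gradient $a$ of the network on that polyhedron satisfies

$$|a^\top b_0-1|\le M\epsilon,\qquad |a^\top b_j|\le M\epsilon .$$

As $H>2M$, one polyhedron serves three distinct indices $j$. For its gradient, let $q(\lambda)=a^{(1)}+a^{(2)}\lambda+a^{(3)}\lambda^2$. Then $|q|\le2^HM\epsilon$ at three points of $[0,1]$ that are at least $2^{-H}$ apart. Lagrange interpolation gives $|a^\top b_0|=|q(1)|\le3\cdot8^HM\epsilon$. Therefore

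$$1\le4\cdot8^HM\epsilon=M\,2^{6M+9-N}\le2^{7M+9-N}.$$

Thus $M\ge(N-9)/7=\Omega(n_p)$. ∎

### C. Exact Representation and a Bound on the Gain

The first lemma combines two published results. The max–min representation of [22] extends a continuous piecewise affine function from a convex domain to $\mathbb R^n$ with the same affine pieces. The width bound of [23] then applies to each component.

**Lemma 6 ([22], [23]).** Let $\mathcal G\subset\mathbb R^n$ be a full-dimensional polytope. Suppose that $f:\mathcal G\to\mathbb R^m$ is continuous and piecewise affine, with at most $p$ distinct affine pieces. For fixed $n$ and $m$, some ReLU network of depth $\lceil\log_2(n+1)\rceil+1$ and width $O(p^{2n^2+3n+1})$ equals $f$ on $\mathcal G$.

The second lemma is a standard determinant estimate.

**Lemma 7.** Consider an $N$-step linear-quadratic problem with polyhedral stage and terminal constraints and a positive definite input weight. Suppose that the system matrices, the positive semidefinite weights and the constraint normals are fixed and have algebraic entries. Then the optimal input sequence is $2^{O(N^2)}$-Lipschitz on the set of feasible initial states, whatever the right-hand sides of the constraints.

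*Proof.* Eliminating the states gives

$$\min_{\mathbf u}\ \mathbf u^\top S\mathbf u+2\mathbf u^\top Fx\quad\text{s.t.}\quad G\mathbf u\le h+Ex,$$

with $S\succ0$. The optimizer is continuous on the convex set of feasible $x$ [2]. At each $x$, multipliers can be supported on a set $\mathcal I$ of linearly independent active rows. The optimizer then solves the nonsingular system

$$\begin{bmatrix}S&G_{\mathcal I}^\top\\G_{\mathcal I}&0\end{bmatrix}\begin{bmatrix}\mathbf u\\\mu\end{bmatrix}=\begin{bmatrix}-Fx\\h_{\mathcal I}+E_{\mathcal I}x\end{bmatrix}$$

of order $O(N)$. It suffices to bound the gains of these finitely many affine maps, and the gains do not involve $h$.

The entries of $S,F,G,E$ lie in a fixed number field. After multiplication by a common integer of size $2^{O(N)}$, they are algebraic integers whose conjugates have modulus $2^{O(N)}$. The determinants in Cramer's rule, and their conjugates, then have modulus at most $2^{O(N^2)}$. The product of the conjugates of a nonzero determinant is a nonzero integer, so that determinant has modulus at least $2^{-O(N^2)}$. Cramer's rule gives the claim. ∎
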